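\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\textbf{Data processing for optimized quantum $f$-divergences\\
without operator convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergences are distinguishability measures from
which one obtains the quantum relative entropy and the sandwiched R\'enyi
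relative entropies. His main theorem states that, in finite dimensions, they do
not increase under quantum channels whenever $f$ is operator anti-monotone on
$(0,\infty)$. In this paper, I give a short proof of that theorem, for all
channels and all positive semi-definite arguments. The quantities being
optimized before and after the channel are written as expectation values in the
same vector. They are then compared by applying $f$ to an elementary operator
inequality of Lin, Kim, and Hsieh, which is proved here in a few lines. The
argument does not use operator convexity, the operator Jensen inequality, or an
integral representation, and it needs no separate treatment of non-invertible
operators. For the same class of functions, it also gives data processing for
Petz's $f$-divergence.
\end{abstract}

\section{Introduction}

A measure of distinguishability should not grow when the same quantum channel
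is applied to both of its arguments. This property, called data processing,
holds for the quantum relative entropy \cite{U62,Lin75}. In suitable parameter
ranges, it also holds for the Petz--R\'enyi relative entropies \cite{P86} and
the sandwiched R\'enyi relative entropies \cite{MDSFT13,WWY14,FL13,Bei13}.
Petz treated the first of these families as part of his theory of quantum
$f$-divergences. Wilde \cite{W18} brought the second into a similar framework
by defining the optimized quantum $f$-divergence $\widetilde{Q}_f(X\Vert Y)$.
He proved that
\begin{equation}
\widetilde{Q}_f(X\Vert Y)\geq\widetilde{Q}_f(\cN(X)\Vert\cN(Y))
\label{eq:intro-DP}
\end{equation}
for positive semi-definite operators $X$ and $Y$, a channel $\cN$ between
finite-dimensional systems, and an operator anti-monotone function $f$ on
$(0,\infty)$.

The proof in \cite{W18} treats isometries and partial traces separately, and it
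divides the latter into three cases, according to the invertibility of $X$ and
its marginal. Gao and Wilde later extended the theorem to von Neumann algebras
\cite{GW21}. The shortest earlier proof that I know is due to Li \cite{Li21},
who handles a general channel in one step. Li builds the Petz recovery map and
a contraction $V$ from $\cN(X)^{-1/2}$, and then uses a Schwarz-type inequality
\cite{LR74} to show that $V^\dag\Delta V\leq\Delta'$, where $\Delta$ and
$\Delta'$ are relative modular operators of the input and the output.
Non-invertible operators are left to a perturbation and to a reduction from
\cite{GW21}. In both \cite{W18} and \cite{Li21}, the operators $\Delta$ and
$\Delta'$ act on different spaces, and so two further theorems are invoked to
compare $f(\Delta)$ with $f(\Delta')$: that an operator anti-monotone function
is operator convex, and the operator Jensen inequality \cite{HP03}.

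In this paper, I prove \eqref{eq:intro-DP} by placing the two operators on one
space, where the definition of anti-monotonicity applies directly. A
purification of $X$, sent through an isometric extension of $\cN$, is a
purification of $\cN(X)$. In this vector, the only difference between input and
output is whether the environment $E$ is grouped with the output system $B$ or
with the reference system $R$. Moving $E$ from one group to the other is
governed by the inequality
\begin{equation}
P_{BE}\otimes\Omega_R^{-1}\leq P_B\otimes\Omega_{ER}^{-1},
\label{eq:intro-LKH}
\end{equation}
which holds for $P_{BE}\geq0$ and $\Omega_{ER}>0$, and which comes down to the
fact that a projection is bounded by the identity. Applying $f$ to
\eqref{eq:intro-LKH} and taking an expectation value leads to the theorem. The
two convexity theorems thus drop out. So does the separate treatment of
non-invertible operators, because neither $X$ nor $\cN(X)$ is ever inverted.
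Apart from elementary linear algebra and analysis, the proof takes for granted
only the Stinespring dilation and the uniqueness of purifications.

The inequality \eqref{eq:intro-LKH} is due to Lin, Kim, and Hsieh
\cite[Lemma~1]{LKH23}. They applied logarithms and powers to it and thereby
obtained a short proof of strong subadditivity, which is the model for the
argument given here. Van Luijk, Stottmeister, and Wilming \cite{LSW25}
identified \eqref{eq:intro-LKH} as the monotonicity of Connes' spatial
derivative, and spatial derivatives underlie the treatments of sandwiched and
optimized divergences in \cite{BST18,GW21}. The strategy of ordering two
modular operators on a common space is also familiar in quantum field theory
\cite{Wit18}, where Lashkari applied it to sandwiched R\'enyi relative
entropies \cite{Las19}. His argument assumes cyclic and separating vectors, and
for finite-dimensional systems he returns to compression by an isometry. What I
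add is the observation that the operator $\Omega$ in \eqref{eq:intro-LKH} can
serve as Wilde's optimization variable, together with a choice of $P$ and
$\Omega$ that covers arbitrary channels and arbitrary supports at once.

Section~\ref{sec:def} recalls the definition and fixes notation, and
Section~\ref{sec:DP} contains the proof. Section~\ref{sec:examples} lists the
main special cases. Section~\ref{sec:petz} obtains data processing for Petz's
$f$-divergence, with $f$ operator anti-monotone, from the same calculation. I
close with a summary in Section~\ref{sec:conclusion}.

\section{The optimized $f$-divergence}
\label{sec:def}

All Hilbert spaces are finite-dimensional, and $|S|$ is the dimension of
$\cH_S$. Dropping a system label indicates a partial trace, as in
$P_B=\Tr_E\{P_{BE}\}$, and identity factors are often left implicit. For a
positive semi-definite operator $M$ and $\varepsilon>0$, write
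\begin{equation}
M^{[\varepsilon]}\equiv M+\varepsilon\Pi_M^\perp>0,
\end{equation}
where $\Pi_M^\perp$ projects onto the kernel of $M$. A hat denotes a copy of a
system. With respect to fixed orthonormal bases, which also define the
transpose $T$, set
\begin{equation}
|\Gamma\rangle_{S\hat S}\equiv\sum_i|i\rangle_S|i\rangle_{\hat S},\qquad
|\varphi^X\rangle_{S\hat S}\equiv X_S^{1/2}|\Gamma\rangle_{S\hat S}.
\end{equation}
The marginals of $|\varphi^X\rangle$ are $X$ on $S$ and $X^T$ on $\hat S$.

\begin{definition}[Optimized quantum $f$-divergence \cite{W18}]
For $f:(0,\infty)\to\mathbb{R}$ and $X,Y\geq0$ on $\cH_S$, set
\begin{equation}
\widetilde{Q}_f(X\Vert Y)\equiv
\sup_{\tau>0,\ \Tr\{\tau\}\leq1,\ \varepsilon>0}
\langle\varphi^X|f\big(\tau_S^{-1}\otimes(Y^{[\varepsilon]})^T_{\hat S}\big)
|\varphi^X\rangle.
\end{equation}
The value $+\infty$ is allowed.
\end{definition}

It is convenient to let $\tau$ act on the reference system instead. For
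$Z,\tau>0$, define
\begin{equation}
F_X(Z,\tau)\equiv
\langle\varphi^X|f(Z_S\otimes\tau_{\hat S}^{-1})|\varphi^X\rangle.
\end{equation}
The expression $\langle\varphi^X|M\otimes L^T|\varphi^X\rangle
=\Tr\{X^{1/2}MX^{1/2}L\}$ is symmetric in $M$ and $L$. Hence, for spectral
decompositions $Z=\sum_y\mu_y\Phi_y$ and $\tau=\sum_t\nu_t\Psi_t$,
\begin{equation}
\langle\varphi^X|f(\tau^{-1}\otimes Z^T)|\varphi^X\rangle
=\sum_{y,t}f(\mu_y/\nu_t)\Tr\{X^{1/2}\Phi_yX^{1/2}\Psi_t\}
=F_X(Z,\tau^T).
\label{eq:spectral}
\end{equation}
Transposition preserves the constraints on $\tau$, and so
\begin{equation}
\widetilde{Q}_f(X\Vert Y)=
\sup_{\tau>0,\ \Tr\{\tau\}\leq1,\ \varepsilon>0}F_X(Y^{[\varepsilon]},\tau).
\label{eq:Q-F}
\end{equation}

The function $f$ is \textit{operator anti-monotone} if $0<A\leq A'$ implies
$f(A)\geq f(A')$ in every dimension. Such a function is continuous, so that
$F_X$ is continuous on pairs of positive definite operators. This is standard,
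and Appendix~\ref{app:cont} checks it with $2\times2$ matrices.

Finally, for any function $f$, an isometry $V$, and $A,A'>0$,
\begin{equation}
A'V=VA\quad\Longrightarrow\quad V^\dag f(A')V=f(A),
\label{eq:intertwine}
\end{equation}
because $V$ then takes each eigenvector of $A$ to an eigenvector of $A'$ with
the same eigenvalue.

\section{Data processing under quantum channels}
\label{sec:DP}

We first prove the operator inequality. The proof in \cite{LKH23} composes two
isometries. Since the inequality is linear in $P_{BE}$, one of them suffices.

\begin{proposition}[Lin--Kim--Hsieh inequality]
\label{prop:LKH}
If $P_{BE}\geq0$ and $\Omega_{ER}>0$, then on $\cH_B\otimes\cH_E\otimes\cH_R$,
\begin{equation}
P_{BE}\otimes\Omega_R^{-1}\leq P_B\otimes\Omega_{ER}^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\langle\Gamma|_{\hat EE}\,\Omega_{ER}\,|\Gamma\rangle_{\hat EE}
=\Omega_R$, the operator
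$K\equiv\Omega_{ER}^{1/2}\big(|\Gamma\rangle_{\hat EE}\otimes
\Omega_R^{-1/2}\big)$ satisfies $K^\dag K=I_R$. Thus $KK^\dag$ is a projection,
and $KK^\dag\leq I_{\hat EER}$. Conjugating by $\Omega_{ER}^{-1/2}$ gives
\begin{equation}
|\Gamma\rangle\langle\Gamma|_{\hat EE}\otimes\Omega_R^{-1}
\leq I_{\hat E}\otimes\Omega_{ER}^{-1}.
\label{eq:gamma-case}
\end{equation}
Write $P_{BE}=\sum_j|p_j\rangle\langle p_j|$ and
$|p_j\rangle=(M_j\otimes I_E)|\Gamma\rangle_{\hat EE}$, with linear maps
$M_j:\cH_{\hat E}\to\cH_B$. Then $P_B=\sum_jM_jM_j^\dag$, and the claim follows
by applying $\sum_jM_j(\cdot)M_j^\dag$ to \eqref{eq:gamma-case}.
\end{proof}

\bigskip

We can now prove the main theorem of \cite{W18}.

\begin{theorem}[Quantum data processing]
\label{thm:DP}
Suppose that $f:(0,\infty)\to\mathbb{R}$ is operator anti-monotone and that
$\cN_{S\to B}$ is a completely positive, trace-preserving map between
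finite-dimensional systems. Then, for all $X,Y\geq0$ on $\cH_S$,
\begin{equation}
\widetilde{Q}_f(X\Vert Y)\geq\widetilde{Q}_f(\cN(X)\Vert\cN(Y)).
\end{equation}
\end{theorem}

\begin{proof}
Write $\cN(\cdot)=\Tr_E\{U(\cdot)U^\dag\}$ for an isometry $U_{S\to BE}$
\cite{S55}, enlarging $E$ if necessary so that $|E|\geq|B|$. The vectors
$U|\varphi^X\rangle$ and $|\varphi^{\cN(X)}\rangle$ both have marginal $\cN(X)$
on $B$. By the uniqueness of purifications (that is, by matching their Schmidt
decompositions), there is an isometry $W_{\hat B\to E\hat S}$ such that
\begin{equation}
|\psi\rangle_{BE\hat S}\equiv U|\varphi^X\rangle_{S\hat S}
=W|\varphi^{\cN(X)}\rangle_{B\hat B}.
\label{eq:psi}
\end{equation}
Given $\omega>0$ on $\cH_{\hat B}$ and $\varepsilon,\delta,\eta>0$, define the
positive definite operators
\begin{align}
P_{BE}&\equiv UY^{[\delta]}U^\dag+\delta(I-UU^\dag),\\
\Omega_{E\hat S}&\equiv W\omega W^\dag+\eta(I-WW^\dag),\label{eq:Omega}\\
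Z_\delta&\equiv\cN(Y)^{[\varepsilon]}+\delta|E|I_B.
\end{align}
By construction, $P_{BE}U=UY^{[\delta]}$ and
$\Omega_{E\hat S}^{-1}W=W\omega^{-1}$. Also,
$P_{BE}\leq UYU^\dag+\delta I_{BE}$, so that $P_B\leq Z_\delta$. Therefore
\begin{equation}
\begin{aligned}
F_X(Y^{[\delta]},\Omega_{\hat S})
&=\langle\psi|f(P_{BE}\otimes\Omega_{\hat S}^{-1})|\psi\rangle\\
&\geq\langle\psi|f(Z_\delta\otimes\Omega_{E\hat S}^{-1})|\psi\rangle\\
&=F_{\cN(X)}(Z_\delta,\omega).
\end{aligned}
\label{eq:main}
\end{equation}
The two equalities follow from \eqref{eq:psi} and \eqref{eq:intertwine}, with
$V=U\otimes I_{\hat S}$ and $V=I_B\otimes W$, respectively. The inequality
follows from Proposition~\ref{prop:LKH} with $R=\hat S$, the bound
$P_B\leq Z_\delta$, and the anti-monotonicity of $f$.

If $\Tr\{\omega\}<1$, choose $\eta$ small enough that
$\Tr\{\Omega_{\hat S}\}\leq1$. By \eqref{eq:Q-F}, the left side of
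\eqref{eq:main} is then at most $\widetilde{Q}_f(X\Vert Y)$ for every
$\delta>0$. Letting $\delta\searrow0$ on the right side gives
\begin{equation}
\widetilde{Q}_f(X\Vert Y)\geq F_{\cN(X)}(\cN(Y)^{[\varepsilon]},\omega).
\end{equation}
By continuity, this also holds when $\Tr\{\omega\}=1$. The supremum of the
right side over $\omega$ and $\varepsilon$ is
$\widetilde{Q}_f(\cN(X)\Vert\cN(Y))$.
\end{proof}

\begin{remark}
The recovery map used in \cite{W18,Li21} is implicit in \eqref{eq:psi}. Write
$U=\sum_iN_i\otimes|i\rangle_E$ and $W=\sum_i|i\rangle_E\otimes L_i$. Then
\eqref{eq:psi} says that $N_iX^{1/2}=\cN(X)^{1/2}L_i^T$. If $\cN(X)$ is
invertible, it follows that
\begin{equation}
\big(\Tr_E\{W\omega^TW^\dag\}\big)^T
=X^{1/2}\cN^\dag\big(\cN(X)^{-1/2}\omega\,\cN(X)^{-1/2}\big)X^{1/2},
\end{equation}
which is the Petz recovery map. The proof above never needs this formula. It
needs only the existence of $W$, which does not depend on the rank of $X$ or of
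$\cN(X)$.
\end{remark}

\section{Examples}
\label{sec:examples}

I recall from \cite[Section~4]{W18} what Theorem~\ref{thm:DP} says for the
standard operator anti-monotone functions \cite{B97}. Let $X$ be a state. The
choice $f(x)=-\log x$ gives the quantum relative entropy $D(X\Vert Y)$. For
$\alpha\in[1/2,1)\cup(1,\infty]$, the choice
$f(x)=\operatorname{sgn}(\alpha-1)\,x^{(1-\alpha)/\alpha}$ gives
\begin{equation}
\widetilde{Q}_f(X\Vert Y)=\operatorname{sgn}(\alpha-1)
\left\Vert Y^{(1-\alpha)/2\alpha}XY^{(1-\alpha)/2\alpha}\right\Vert_\alpha,
\end{equation}
read as $+\infty$ if $\alpha>1$ and
$\operatorname{supp}(X)\not\subseteq\operatorname{supp}(Y)$. The sandwiched
R\'enyi relative entropy equals $\frac{\alpha}{\alpha-1}\log|\widetilde{Q}_f|$,
an increasing function of $\widetilde{Q}_f$, and so it obeys data processing
for all of these $\alpha$.

\section{On Petz's $f$-divergence}
\label{sec:petz}

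One aim of \cite{W18} was to treat the Petz--R\'enyi and sandwiched families by
a common method. The present proof keeps this feature, since \eqref{eq:main}
holds for every $\omega>0$ and we are free to choose a particular one.

For spectral decompositions $X=\sum_x\lambda_x\Lambda_x\geq0$ and
$Z=\sum_y\mu_y\Phi_y>0$, set
\begin{equation}
G_X(Z)\equiv\sum_y\sum_{x:\lambda_x>0}
\lambda_xf(\mu_y/\lambda_x)\Tr\{\Lambda_x\Phi_y\}.
\end{equation}
In the convention of \cite[Section~5]{W18}, Petz's $f$-divergence is
$Q_f(X\Vert Y)\equiv\sup_{\varepsilon>0}G_X(Y^{[\varepsilon]})$. For continuous
$f$, formula \eqref{eq:spectral} shows that
\begin{equation}
G_X(Z)=\lim_{\eta\searrow0}F_X(Z,X^T+\eta I)=F_X\big(Z,(X^T)^{[1]}\big).
\label{eq:G-limit}
\end{equation}
In particular, $G_X$ is continuous on positive definite operators. We recover
the following known result \cite{P86,W18}.

\begin{proposition}[Data processing for Petz's $f$-divergence]
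Under the hypotheses of Theorem~\ref{thm:DP},
\begin{equation}
Q_f(X\Vert Y)\geq Q_f(\cN(X)\Vert\cN(Y)).
\end{equation}
\end{proposition}

\begin{proof}
Taking the marginal on $\hat S$ in \eqref{eq:psi} gives
$\Tr_E\{W\cN(X)^TW^\dag\}=X^T$. Choose $\omega=\cN(X)^T+\eta I$ in
\eqref{eq:Omega}. Then $\Omega_{E\hat S}=W\cN(X)^TW^\dag+\eta I$, and
\eqref{eq:main} becomes
\begin{equation}
F_X(Y^{[\delta]},X^T+\eta|E|I)\geq F_{\cN(X)}(Z_\delta,\cN(X)^T+\eta I).
\end{equation}
Letting $\eta\searrow0$ and using \eqref{eq:G-limit}, we get
$Q_f(X\Vert Y)\geq G_X(Y^{[\delta]})\geq G_{\cN(X)}(Z_\delta)$. Now let
$\delta\searrow0$ in the last expression, and take the supremum over
$\varepsilon$.
\end{proof}

\bigskip

With $f(x)=\operatorname{sgn}(\alpha-1)\,x^{1-\alpha}$, this is data processing
for the Petz--R\'enyi relative entropy of order $\alpha\in[0,1)\cup(1,2]$.

\section{Conclusion}
\label{sec:conclusion}

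For finite-dimensional channels and operator anti-monotone $f$, data processing
for both the optimized and the Petz $f$-divergence follows from the single
comparison in \eqref{eq:main}. That comparison uses a common purification, the
Lin--Kim--Hsieh inequality, and the definition of anti-monotonicity.

The proof covers Wilde's theorem in its original generality. It relies on
complete positivity through the Stinespring dilation, and so it does not
recover Li's extension to maps that are only assumed to satisfy a Schwarz-type
inequality \cite{Li21}. I have also not treated von Neumann algebras. One
question left open is whether keeping the projection $I-KK^\dag$, which is
discarded in the proof of Proposition~\ref{prop:LKH}, would simplify the
recoverability estimates of \cite{GW21}.

\appendix

\section{Continuity of operator anti-monotone functions}
\label{app:cont}

I include a proof of this standard fact so that Theorem~\ref{thm:DP} does not
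depend on any structure theory of operator monotone functions.

Let $f$ be operator anti-monotone on $(0,\infty)$, and fix $x>0$. Since $f$ is
non-increasing, its right limit at $x$ exists and satisfies $f(x+)\leq f(x)$.
For $\theta\in(0,\pi/2)$, set
$|v\rangle=\sin\theta\,|1\rangle+\cos\theta\,|2\rangle\in\mathbb{C}^2$ and
$A=x(I+|v\rangle\langle v|)$. The matrix
\begin{equation}
A-\operatorname{diag}(x,x/2)=x|v\rangle\langle v|+(x/2)|2\rangle\langle2|
\end{equation}
is positive definite, and so $\operatorname{diag}(x+h,x/2)\leq A$ for all small
$h>0$. Applying $f$ and comparing the upper left entries gives
\begin{equation}
f(x+h)\geq f(x)\cos^2\theta+f(2x)\sin^2\theta.
\end{equation}
Letting $h\searrow0$ and then $\theta\searrow0$ shows that $f(x+)\geq f(x)$.
Thus $f$ is right continuous. Inversion reverses the operator order, so
$x\mapsto-f(1/x)$ is also operator anti-monotone, and its right continuity is
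the left continuity of $f$. Finally, uniform approximation by polynomials on
compact intervals shows that $A\mapsto f(A)$ is continuous on positive definite
matrices.

\end{document}
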